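# On the average depth of partition trees in subgraphs and minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-depth and edge ranking number minimize the height of a partition tree, while VPT-sum and Dasgupta's clustering objective minimize its total depth. We ask whether a graph that needs tall partition trees must contain a graph whose partition trees are all deep on average. The answer depends on the containment relation. A graph of tree-depth $D$ has a subgraph of average depth $\Omega(\sqrt D)$, and this is best possible. The same tight relation holds between edge ranking number and Dasgupta's objective. In contrast, there is always a minor of average depth $\Omega(D/\log D)$, and even $\Omega(D)$ when the tree-depth exceeds the treewidth by a large enough logarithmic factor. Some loss is unavoidable: we construct graphs all of whose minors have average depth $O(D/\log\log D)$.

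## 1 Introduction

A partition tree records how a graph falls apart when its vertices, or its edges, are removed one at a time. Høgemo, Bergougnoux, Brandes, Paul and Telle [10] used such trees to place four graph parameters in one family. Minimizing the height gives the tree-depth, VPT-max, and the edge ranking number, EPT-max. Minimizing the total depth gives VPT-sum, which measures the smallest trivially perfect completion, and EPT-sum, which equals Dasgupta's objective for hierarchical clustering [7].

The total depth is at most $n$ times the height, and it is suggested in [10] that it should also be at least some fraction of this product. No constant fraction works for the graph itself. If many pendant vertices are attached to one vertex of a clique, the average depth approaches 2 while the tree-depth stays large. In this example, however, the clique is still there as a witness. This leads to our question: *does every graph of large maximum depth contain a graph of comparable average depth?*

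For treewidth, the corresponding question has a positive answer. Dvořák and Norin [9] showed that large treewidth is witnessed, up to a constant factor, by a subgraph with no small balanced separator. For partition trees, repeated halving gives a subgraph whose average depth is within a factor $O(\log n)$ of the optimal height. In a similar spirit, Anand [1] maximizes a normalized sum-type relaxation over subgraphs to approximate cutwidth within $O(\log n)$, and obtains the same ratio for tree-depth. Bounds of this kind are vacuous when $n$ is exponential in the height, as it is already for paths. We give bounds that do not depend on $n$; see Table 1.

**Table 1.** The average depth that can be found inside a graph whose optimal height is $D$.

| partition tree | containment | always possible | upper bound for some graphs |
|---|---|---|---|
| edge (EPT) | subgraph | $\Omega(\sqrt D)$ | $O(\sqrt D)$ |
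| vertex (VPT) | subgraph | $\Omega(\sqrt D)$ | $O(\sqrt D)$ |
| vertex (VPT) | minor | $\Omega(D/\log D)$ | $O(D/\log\log D)$ |

Our main result is the guarantee for minors. Its proof uses recursive sparse cuts, which are known to be optimal on average up to a constant factor. This is due to Charikar and Chatziafratis [2] for edges and to Szyfelbein [14] for vertices. We need a stronger statement: no partition tree can do much better than recursive sparse cuts on more than an exponentially small fraction of the vertices. It resembles the competitive optimality of the Shannon code [5].

The plan of the paper is as follows. Section 2 fixes notation, and Section 3 settles the question for subgraphs. Section 4 collects the tools for minors. Two of them, Lemmas 4 and 8, are auxiliary; we prove them to keep the paper self-contained and claim no priority for them. Section 5 proves both bounds for minors. These determine the exponent of $D$, but we do not close the gap between $\log D$ and $\log\log D$.

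## 2 Preliminaries

Graphs are finite and simple, $n(G)$ is the number of vertices of $G$, and logarithms are binary. We often identify a vertex set with the subgraph it induces. A *separation* of $G$ is a pair $(A,B)$ with $A\cup B=V(G)$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$.

**Definition 1 (Partition trees [10]).** Let $G$ be connected. A *vertex partition tree* (VPT) of $G$ has a vertex $r$ as its root, and below it a VPT of each component of $G-r$. An *edge partition tree* (EPT) has an edge $e$ as its root, and below it an EPT of each component of $G-e$. The EPT of a single vertex is that vertex. For a disconnected graph we take one tree per component.

Every node counts as its own ancestor. In a VPT $T$, the depth $vd_T(v)$ is the number of ancestors of $v$, and $T[v]$ is the set of its descendants. In an EPT, the depth of a vertex of $G$ is the number of edges of $G$ among its ancestors. The parameters VPT-max and EPT-max minimize the largest depth of a vertex, and VPT-sum and EPT-sum minimize the sum of the depths. We write $\mathrm{td}$ for VPT-max and $\mathrm{tw}$ for treewidth.

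**Definition 2 (Average depth).** Let $\mathrm{avg}(H)=\text{VPT-sum}(H)/n(H)$. We denote by $\sigma(G)$ and $\mu(G)$ the maximum of $\mathrm{avg}(H)$ over the nonempty subgraphs and the nonempty minors of $G$, respectively. Similarly, $\sigma_E(G)$ is the maximum of $\text{EPT-sum}(H)/n(H)$ over the nonempty subgraphs.

We use the following standard facts without comment (see [13]).

- In a VPT, every connected set has a *top*, a member that is an ancestor of all members. The set $T[v]$ is a component of the graph obtained by deleting the proper ancestors of $v$.
- A rooted forest on $V(G)$ in which adjacent vertices are comparable becomes a VPT if we take tops recursively, and no vertex gains an ancestor. In the same way, a VPT or EPT can be *restricted* to a subgraph.
- Tree-depth is minor-monotone, and $\mathrm{tw}+1\le \mathrm{td}\le(\mathrm{tw}+1)(1+\log n)$. The $a\times a$ grid has tree-depth $O(a)$.
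- For any vertex weights, deleting at most $\mathrm{tw}+1$ suitable vertices leaves components of at most half the total weight.

The next notion appears in three of our proofs.

**Definition 3 (Chase).** Let $S$ be connected. Suppose that $\beta$ selects a component $\beta(X)$ of $S-X$ for every $X\subseteq S$ with $|X|\le h$, and that $\beta(X')\subseteq\beta(X)$ whenever $X\subseteq X'$. The *chase* of $\beta$ in a VPT is the sequence $x_1,\dots,x_{h+1}$ in which $x_{i+1}$ is the top of $\beta(\{x_1,\dots,x_i\})$.

The vertices of a chase are distinct, and $x_1,\dots,x_{i+1}$ are ancestors of every vertex of $\beta(\{x_1,\dots,x_i\})$.

**Lemma 1.** *Every graph $G$ satisfies $\mathrm{tw}(G)\le 30\,\sigma(G)\le 30\,\mu(G)$.*

*Proof.* By [9], we have $\mathrm{tw}(G)\le 15a$ if every subgraph $H$ has a separation $(A,B)$ of order at most $a$ with $|A\setminus B|,|B\setminus A|\le 2n(H)/3$. An optimal VPT $T$ of $H$ has $\sum_v|T[v]|=\text{VPT-sum}(H)$. Hence at most $2\sigma(G)$ vertices have $|T[v]|>n(H)/2$. Deleting them leaves components with at most $n(H)/2$ vertices, and these can be grouped into two sides as required. ∎

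## 3 Average Depth of Subgraphs

The guarantee for subgraphs follows quickly from known results.

**Theorem 2.** *Every graph $G$ satisfies $\mathrm{td}(G)=O(\sigma(G)^2)$ and $\text{EPT-max}(G)\le 2\sigma_E(G)^2$.*

*Proof.* Czerwiński, Nadara and Pilipczuk [6, Theorem 1.4] showed that $G$ has a subgraph $F$ that is a tree of maximum degree at most 3 with $\mathrm{td}(F)\ge 0.43\,\mathrm{td}(G)/(\mathrm{tw}(G)+1)$. A node in a VPT of $F$ has at most three children. Therefore $\sigma(G)\ge\mathrm{avg}(F)=\Omega(1+\log n(F))=\Omega(\mathrm{td}(F))$, and Lemma 1 gives the first bound.

For the second bound, assume that $G$ is connected and let $h=\sigma_E(G)$. Nodes of an EPT have at most two children, so $h\ge\log n(G)$ by Kraft's inequality. Let $H$ be a connected subgraph with at least two vertices. In an optimal EPT of $H$, at most half of the vertices have depth greater than $2h$. Thus its first $\lfloor 2h\rfloor$ levels leave components with at most $n(H)/2$ vertices. Recursing gives an EPT of $G$ of height at most $2h\log n(G)\le 2h^2$. ∎

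In view of [9], one might expect the squares to be unnecessary. They are needed, because a subgraph cannot keep a long path without also keeping its many shallow vertices.

**Theorem 3.** *For every $k\ge1$ there is a graph $G_k$ with $\text{EPT-max}(G_k)\ge k^2$ and $\sigma_E(G_k)\le 56k$. Its line graph $G_k'$ has $\mathrm{td}(G'_k)\ge k^2$ and $\sigma(G'_k)\le 14k$.*

*Proof.* Take the complete binary tree with $2^k$ leaves and call its vertices *junctions*. Let $j(y)$ be the height of a junction $y$, with the leaves at height 0. Replace each edge from $y$ to a child by $k$ internally disjoint paths with $4^{j(y)}$ edges each. The resulting graph is $G_k$. The $2k$ paths from $y$ to its children form the *bundle* of $y$.

The graph $G_k$ is the union of $k$ edge-disjoint subdivisions of the binary tree. Restrict an EPT of $G_k$ to one of them. By Kraft's inequality, the $2^k$ junctions of height 0 have on average at least $k$ ancestors among the edges of that subdivision. Summing over the subdivisions gives $\text{EPT-max}(G_k)\ge k^2$.

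Now let $H$ be a connected subgraph with $m\ge 1$ edges. Let $c_y$ be the number of paths in the bundle of $y$ that lie entirely in $H$, so that $\sum_y c_y4^{j(y)}\le m$. We build an EPT of $H$ in two phases. First, we go through the junctions by decreasing height and remove one edge from each of these $c_y$ paths. Every remaining component is a path with at most $4^k$ edges, or consists of at most $3k$ such paths meeting in a junction. Second, we decompose each component with at most $3k+(2k+1)$ further levels.

Consider an edge $e$ in the bundle of $z$. When a junction $y$ is processed, it is already disconnected from its parent. So its component contains $e$ only if $y$ is an ancestor or a child of $z$. The junction $z$ and its children account for at most $6k$ removed edges. Hence $e$ has at most $12k+\sum_y c_y$ ancestors in the EPT, where $y$ ranges over the proper ancestors of $z$.

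The bundles of the proper descendants of a junction of height $j$ contain $\sum_{i=1}^{j-1}2^{j-i}\cdot 2k\cdot 4^i\le 2k\cdot4^j$ edges. Summed over all edges of $H$, the number of ancestors is therefore at most
$$12km+2k\sum_y c_y4^{j(y)}\le 14km .$$

Each edge is the parent of at most two leaves of the EPT. Also $m\le 2n(H)$, since every edge has an end of degree at most 2. This gives $\sigma_E(G_k)\le56k$.

Finally, the VPTs of a line graph are exactly the EPTs of the underlying graph with their leaves removed. Thus $\mathrm{td}(G_k')\ge k^2$, and every induced subgraph of $G'_k$ has average depth at most $14k$. Deleting edges does not increase the average depth. ∎

## 4 Weights and Linkages

In a minor, the long paths of Theorem 3 can be contracted. To do something similar in general, we first find vertex weights under which the graph is deep. We then shrink the parts that carry no weight.

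The first lemma supplies the weights. Its use of pairwise intersecting connected sets follows [6], and the cut in its proof is a standard threshold rounding.

**Lemma 4.** *Every connected graph $G$ has a probability distribution $w$ on $V(G)$ such that $\sum_v w(v)\,vd_T(v)\ge \mathrm{td}(G)/192$ for every VPT $T$.*

*Proof.* Let $T$ be a random VPT of $G$, with any distribution. For a connected set $S$, let $\rho(S)$ be the maximum over $v\in S$ of the expected number of ancestors of $v$ in $S$. By the minimax theorem, it suffices to prove $\mathrm{td}(S)\le192\rho(S)$. We use induction on $|S|$.

Let $r=\rho(S)$, and call a connected set $H\subseteq S$ *$\delta$-heavy* if $\rho(H)>r-\delta$. Of two disjoint sets, one contains the top of $S$ with probability at most $1/2$. Hence any two $\frac12$-heavy sets intersect, and it suffices to prove the following claim.

*Let $\delta\in\{\frac12,1,2,4,\dots\}$ with $\delta\le2r$. If $S'\subseteq S$ is connected and its $\delta$-heavy subsets pairwise intersect, then $\mathrm{td}(S')\le192r-64\delta$.*

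We use downward induction on $\delta$. If $\delta>r-1$, then all singletons are $\delta$-heavy, so $|S'|=1$ and the claim holds. Assume that $\delta\le r-1$. By the outer induction, a connected set that is not $\delta$-heavy has tree-depth at most $192(r-\delta)$.

Let $K=8\delta$, and let $Z$ be a smallest set meeting all $\delta$-heavy subsets of $S'$. If $|Z|\le16K$, then deleting $Z$ proves the claim. Otherwise, for $|X|\le16K$, exactly one component $\beta(X)$ of $S'-X$ contains a $\delta$-heavy set. The set $X\cup(Z\cap\beta(X))$ meets all $\delta$-heavy subsets of $S'$, so
$$|Z\setminus\beta(X)|\le|X|.\tag{1}$$

Let $X_T$ consist of the first $K$ vertices of the chase of $\beta$ in $T$. Put $\ell(v)=\Pr[v\in X_T]$ and $p(v)=\Pr[v\in\beta(X_T)]$. Then $\sum_v\ell(v)=K$, and $p(u)\le p(v)+\ell(v)$ for adjacent $u,v\in S'$. By averaging, there is $\theta\in[\frac34,\frac78]$ such that
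$$X=\{v\in S' : p(v)\le\theta<p(v)+\ell(v)\}$$
has at most $8K$ vertices. If one vertex in a component of $S'-X$ has $p>\theta$, then all of its vertices do.

By (1), we have $\sum_{z\in Z}(1-p(z))\le K$, so at most $8K$ vertices of $Z$ have $p\le\frac78$. Also by (1), at most $8K$ vertices of $Z$ lie outside $\beta(X)$. Since $|Z|>16K$, it follows that $p>\frac34$ throughout $\beta(X)$.

Of two disjoint connected subsets of $\beta(X)$, one, say $H$, has $\sum_{v\in H}\ell(v)\le K/2$. Each vertex of $H$ then has at least $\frac34K-\frac12K=2\delta$ ancestors in $S\setminus H$ in expectation. So $H$ is not $2\delta$-heavy, and the claim for $2\delta$ applies to $\beta(X)$. The other components of $S'-X$ are not $\delta$-heavy. Therefore $\mathrm{td}(S')\le 8K+192r-128\delta=192r-64\delta$. ∎

Next we describe a certificate of depth that refers only to two-way cuts. Fix a probability distribution $w$ on a connected graph $G$, and a number $t\ge\mathrm{tw}(G)+1$.

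**Definition 4 (Linked hierarchy).** A connected set $Y$ with $w(Y)>0$ is *$\alpha$-linked* if every separation $(A,B)$ of $Y$ satisfies $\min\{w(A),w(B)\}\le\alpha|A\cap B|$. Let $\alpha_j=32^{-j}$. A *linked hierarchy* has, at each level $j\ge0$, a family of disjoint $\alpha_j$-linked sets called *clusters*. The only cluster of level 0 is $V(G)$, and every other cluster lies in a cluster of the preceding level.

If $u$ lies in a cluster $Y$ of level $j$, we put $\kappa_j(u)=w(Y)/\alpha_j$. Otherwise $\kappa_j(u)=0$. Finally, $g(u)=\sum_j\kappa_j(u)$.

The separation $(X,Y)$ shows that $w(X)\le\alpha|X|$ for every subset $X$ of an $\alpha$-linked set $Y$. In particular, level $j$ is empty once $\alpha_j$ is smaller than all positive weights.

Let $M(Y,X)$ be a heaviest component of $Y-X$, or the empty set if $Y\subseteq X$. If $Y$ is $\alpha$-linked, then
$$w(Y\setminus M(Y,X))\le2\alpha|X\cap Y|.\tag{2}$$
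To see this, assume that $X\subseteq Y$ and $w(Y)>\alpha|X|$. Add the components of $Y-X$ to $X$ one at a time, until the weight exceeds $\alpha|X|$. The weight before the last addition is at most $\alpha|X|$. By linkedness, so is the weight of the components not yet added.

Applying (2) to a balanced separator of size at most $t$ gives
$$\kappa_j(u)\le4t.\tag{3}$$

**Lemma 5.** *There are a VPT $T$ and a linked hierarchy such that every cluster has the form $T[x]$, and $vd_T(u)\le32g(u)$ whenever $w(u)>0$.*

*Proof.* The set $V(G)$ is 1-linked. Let $Y$ be a cluster of level $j$. As long as some remaining component of $Y$ has a separation $(A,B)$ violating $\alpha_{j+1}$-linkedness, delete the vertices of $A\cap B$. The final components of positive weight are clusters of level $j+1$. Components of weight zero are decomposed arbitrarily. The order of the deletions defines $T$.

A step in the component of $u$ gives $u$ at most $|A\cap B|$ ancestors. It also lowers the weight of that component by more than $\alpha_{j+1}|A\cap B|$, where the weight counts as zero once $u$ is deleted. So $u$ gains at most $w(Y)/\alpha_{j+1}=32\kappa_j(u)$ ancestors while $Y$ is processed. ∎

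**Lemma 6 (Tail Lemma).** *For every linked hierarchy, every VPT $T$ of $G$ and every $\gamma>0$,*
$$w\big(\{u : g(u)\ge\gamma\ \text{ and }\ vd_T(u)\le\gamma/1280\}\big)\le e^{-\gamma/(32t)}.$$

*Proof.* Only vertices $u$ of positive weight matter. The *cell* of $u$ at level $j$ is its cluster at that level, or the *trivial* cell $\{u\}$ if it has none. We assign to each cluster a small bad set, outside which vertices collect many ancestors.

*The bad sets.* Let $Y$ be a cluster of level $j$, and let $h=\lfloor w(Y)/(80\alpha_j)\rfloor$. By (2), the set $M(Y,X)$ has more than half the weight of $Y$ when $|X|\le h$. So $M(Y,\cdot)$ has a chase $x_1,\dots,x_{h+1}$ in $T$. Put $X=\{x_1,\dots,x_h\}$ and $M=M(Y,X)$.

Consider the cells inside $Y$ of level at least $j$. Call a cluster $Z$ *attached* if $\emptyset\ne M(Z,X)\subseteq M$, and a trivial cell $\{u\}$ attached if $u\in M$. For $i\ge1$, let $B_i$ be the union of the unattached cells of level $j+i$ whose parent cell is attached. Such a parent is necessarily a cluster. Since $Y$ is attached, the sets $B_i$ cover all vertices of positive weight in $Y\setminus M$.

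Let $Z$ be an unattached cell with attached parent $Z'$. If $Z$ is trivial, it lies in $Z'\setminus M(Z',X)$. Otherwise $M(Z,X)$ is disjoint from the component $M$, and hence lies in $Z'\setminus M(Z',X)$. Summing (2) over the clusters of the two levels gives
$$w(B_i)\le2h(\alpha_{j+i-1}+\alpha_{j+i})\le 32^{1-i}\,w(Y)/20 .$$

At most one cluster of level $j+1$ contains more than half of the chase. If there is one and its weight is at most $w(Y)/16$, we add it to $B_1$. Let $B(Y)=\bigcup_iB_i$. We now have
$$\sum_{i\ge1}e^{i-1}w(B_i)\le\Big(\frac1{16}+\frac{1}{20(1-e/32)}\Big)w(Y)\le\frac{w(Y)}8.\tag{4}$$

*Counting ancestors.* Let $\chi_j(u)=1$ if $u$ lies in the bad set of its cluster of level $j$, and $\chi_j(u)=0$ otherwise. Put
$$\Delta_j(u)=\sum_{i\ge j}\kappa_i(u)\big(\chi_i(u)-\tfrac14\big).$$

Suppose that $u\in Y\setminus B(Y)$ and $\kappa_{j+1}(u)\le2\kappa_j(u)$. All vertices of the chase are ancestors of $u$. The next cluster of $u$, if there is one, has weight at most $w(Y)/16$, so it contains at most half of them. Thus at least $\kappa_j(u)/160$ ancestors of $u$ lie in $Y$ but not in its next cluster.

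The levels with $\kappa_{j+1}(u)>2\kappa_j(u)$ contribute at most $g(u)/2$ to $g(u)$. Summing over the other levels gives
$$160\,vd_T(u)\ge \frac{g(u)}2-\sum_j\kappa_j(u)\chi_j(u)=\frac{g(u)}4-\Delta_0(u).\tag{5}$$

*An exponential moment.* Let $\Phi_j=\exp(\Delta_j/(4t))$. We show by downward induction on $j$ that the $w$-average of $\Phi_j$ over each cell of level $j$ is at most 1. On trivial cells, $\Phi_j=1$.

For a cluster $Y$, let $a=w(Y)/(4t\alpha_j)$. By (3), we have $a\le 1$ and $\Phi_{j+1}\le e^{i-1}\Phi_{j+i}$. As $B_i$ is a union of cells of level $j+i$, the induction hypothesis and (4) give
$$\sum_{u\in B(Y)}w(u)\Phi_{j+1}(u)\le w(Y)/8 .$$
On $Y$ we have $\Phi_j=e^{-a/4}\big(1+(e^a-1)\chi_j\big)\Phi_{j+1}$. Since $e^a-1\le2a$, the average of $\Phi_j$ over $Y$ is at most $e^{-a/4}(1+a/4)\le1$.

By (5), the vertices in the statement have $\Delta_0\ge\gamma/8$. Markov's inequality for $\Phi_0$ completes the proof. ∎

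The last tool shrinks a graph without changing its two-way cuts. Chekuri and Chuzhoy [3] constructed small minors preserving two linkages, and Kratsch and Wahlström [12] preserved all terminal cuts in a small graph that need not be a minor. We need a minor that preserves all linkages. The correspondence between linkages and determinants used below is classical (see [11]).

**Definition 5 (Reduced graph).** Let $G$ have a set $Q$ of *terminals*.

- A *demand* is a triple $(A,B,C)$ of disjoint subsets of $Q$ with $|A|=|B|$. It is *feasible* if $G-C$ contains $|A|$ disjoint $A$–$B$ paths.
- Two graphs with the same terminals are *equivalent* if they have the same feasible demands.
- A *terminal minor* arises by deleting edges and nonterminals, and by contracting nonterminals into neighbors.
- A graph is *reduced* if it has no equivalent terminal minor with fewer vertices.

Taking a terminal minor creates no new feasible demands. We also have the following *replacement rule*. Let $G_1$ be a subgraph of $G$ whose terminals include $Q\cap V(G_1)$ and all its vertices incident with edges outside $G_1$. Then replacing $G_1$ by an equivalent terminal minor gives a graph equivalent to $G$.

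Indeed, orient the paths for a feasible demand of $G$. Their maximal nontrivial subpaths in $G_1$ define a demand of $G_1$, consisting of their starts, their ends, and the terminals they avoid. Substitute any other solution of this demand. The result consists of disjoint paths for the original demand, and possibly some cycles.

**Lemma 7.** *Let $G_0,\dots,G_r$ have the same $b$ terminals. If each $G_{i-1}$ is a terminal minor of $G_i$ and is not equivalent to it, then $r\le b^2$.*

*Proof.* For a graph $G$ with nonterminals $I$, consider the complex matrices $M$ indexed by $V(G)$ such that $M_{uv}=0$ for distinct nonadjacent $u,v$, and $M_{II}$ is invertible. Let $\mathcal V(G)\subseteq\mathbb C^{Q\times Q}$ be the Zariski closure of the set of Schur complements
$$\Sigma=M_{QQ}-M_{QI}M_{II}^{-1}M_{IQ}.$$
As the closure of the image of an irreducible variety, $\mathcal V(G)$ is irreducible.

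For a demand $(A,B,C)$, let $W=Q\setminus(A\cup B\cup C)$. Then
$$\det\Sigma_{A\cup W,\,B\cup W}\cdot\det M_{II}=\pm\det M_{A\cup W\cup I,\,B\cup W\cup I}.$$
The monomials on the right correspond to systems of $|A|$ disjoint $A$–$B$ paths in $G-C$, completed by cycles and fixed points. So the demand is feasible exactly when this minor of $\Sigma$ does not vanish identically on $\mathcal V(G)$. Thus inequivalent graphs have different varieties.

We claim that $\mathcal V(G')\subseteq\mathcal V(G)$ for every terminal minor $G'$ of $G$. Deletions amount to setting off-diagonal entries to zero. Suppose that $G'$ arises by contracting a nonterminal $v$ into $u$, and let $M'$ be a matrix for $G'$. Choose $M_0$ with the zero pattern of $G$ such that adding row and column $v$ to row and column $u$, and then dropping $v$, gives $M'$. Put
$$M=M_0+\lambda(e_u-e_v)(e_u-e_v)^{\mathsf T}.$$
The same two additions leave the Schur complement of $M$ unchanged, and afterwards $\lambda$ occurs only in the entry $(v,v)$. Hence, as $\lambda\to\infty$, the Schur complement of $M$ tends to that of $M'$. This proves the claim.

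So $\mathcal V(G_0)\subsetneq\dots\subsetneq\mathcal V(G_r)$. By irreducibility, the dimension grows at each step, and it is at most $b^2$. ∎

**Lemma 8.** *A reduced graph $G$ with $b\ge1$ terminals has $O(b^8)$ vertices.*

*Proof.* Let $S$ be a set of at most $b^2$ nonterminals, and let $(A,B,C)$ be feasible in $G-S$. Call a nonterminal $v\notin S$ *critical* if this demand is infeasible in $G-S-v$. We first show that the number $N$ of critical vertices is $O(b^6)$.

Fix $m=|A|$ disjoint $A$–$B$ paths in $H=G-S-C$. Consider the separations $(L,R)$ of $H$ of order $m$ with $A\subseteq L$ and $B\subseteq R$. By submodularity they form a lattice, with meet $(L\cap L',R\cup R')$ and join $(L\cup L',R\cap R')$. By Menger's theorem, each critical vertex $v$ lies in the separator $L\cap R$ of one of them.

Take a maximal chain in this lattice, from $(A,V(H))$ to $(V(H),B)$. Its separators contain every critical vertex $v$. Otherwise there are consecutive members $(L_1,R_1)$ and $(L_2,R_2)$ with $v\notin L_1$ and $v\notin R_2$. Then $((L\cap L_2)\cup L_1,(R\cup R_2)\cap R_1)$ has $v$ in its separator and could be inserted between them.

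Hence there is a chain of at least $N/b$ separations with distinct separators. Along it, each terminal moves at most twice between $R\setminus L$, $L\cap R$ and $L\setminus R$. So there are at least $N/(b(2b+1))$ consecutive members $(L_i,R_i)$ between which no terminal moves.

For these members, let $Z_i=L_i\cap R_i$, and let $G_i=G[L_i\cup S\cup C]$ with terminals $Z_i\cup S\cup C\cup(Q\cap L_i)$. Each fixed path meets $Z_i$ exactly once, and we identify the sets $Z_i$ along the paths. The graphs $G_i$ then share a set of at most $b^2+2b$ terminals.

Contracting the path segments between $Z_i$ and $Z_{i+1}$, and deleting everything else outside $G_i$, shows that $G_i$ is a terminal minor of $G_{i+1}$ with fewer vertices. By the replacement rule the two are not equivalent, since $G$ is reduced. Lemma 7 now gives $N/(b(2b+1))\le(b^2+2b)^2+1$, so $N=O(b^6)$.

As $G$ is reduced, every nonterminal $v$ has a demand $d(v)$ that is feasible in $G$ but not in $G-v$. We greedily choose distinct nonterminals $v_1,v_2,\dots$ such that $d(v_i)$ is feasible in $G-\{v_{i+1},\dots,v_j\}$ for all $i<j$. For $j\le r=b^2+1$, the first part of the proof excludes only $O(b^8)$ choices for $v_j$.

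If we could choose $r$ vertices, the graphs $G-\{v_{i+1},\dots,v_r\}$ for $0\le i\le r$ would contradict Lemma 7. So the process stops earlier, and $G$ has $O(b^8)$ vertices. ∎

## 5 Average Depth of Minors

**Theorem 9.** *Every graph $G$ satisfies $\mathrm{td}(G)=O(\mu(G)+t\log t)$, where $t=\mathrm{tw}(G)+1$.*

*Proof.* Let $D=\mathrm{td}(G)\ge2$, and let $C$ be a large constant. If $D<Ct\log D$, then $D=O(t\log t)$. So we assume that $D\ge Ct\log D$ and prove that $\mu(G)=\Omega(D)$.

Pass to a minimal induced subgraph of tree-depth $D$. It is connected, and by a theorem of Chen et al. [4, Theorem 2.1] it has $n=D^{O(D)}$ vertices. Hence $\log n=D^{O(1)}$.

Call a quantity *negligible* if it is at most $D^{O(1)}e^{-\Omega(D/t)}$, with absolute constants. For $C$ large enough, every negligible quantity below is smaller than $1/2$. The symbols $c_1$ and $c_2$ denote positive absolute constants.

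*Step 1: a deep set of vertices.* Take $w$ from Lemma 4, and take a hierarchy and a tree $T_0$ from Lemma 5. Let $p$ be the weight of the vertices of depth greater than $D/384$ in $T_0$. Keep the first $\lfloor D/384\rfloor$ levels of $T_0$ and replace the subtrees below them by VPTs of height at most $D$. Lemma 4 gives $D/192\le D/384+pD$, so $p\ge1/384$.

Among these vertices, discard those of weight less than $1/(768n)$. Split the rest into $O(\log n)$ classes, within which weights differ by a factor of at most 2. The heaviest class $U$ has $w(U)\ge D^{-O(1)}$, and its members have $g(u)\ge D/(32\cdot384)$. The Tail Lemma now gives the following.

(a) *In every VPT of $G$, the fraction of $U$ at depth at most $c_1D$ is negligible.*

*Step 2: the minor.* Apply Lemma 5 again, this time to the uniform distribution on $U$. From now on, $T$ and $g$ refer to this tree and hierarchy. By (a), all but a negligible fraction of $U$ has $g(u)\ge c_1D/32$. There are at most $1+\log n$ nonempty levels, so by (3) the largest depth $b$ of a vertex of $U$ in $T$ is $D^{O(1)}$.

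Let $Q$ be the set of ancestors of vertices of $U$. Let $H$ be a terminal minor of $G$, with terminals $Q$, that is equivalent to $G$ and has as few vertices as possible.

Suppose that two terminals are joined in $H$ by a path with no inner terminal. By equivalence, there is such a path in $G$. Its top in $T$ is a terminal, and hence one of its ends. So the two terminals are comparable in $T$.

In particular, the neighbors of a component of $H-Q$ are pairwise comparable. By minimality, there is at least one neighbor. Assign the component to its deepest neighbor, and let $\Gamma_x$ consist of the terminal $x$ and the components assigned to it. The sets $\Gamma_x$ partition $V(H)$.

Consider the subgraph of $H$ induced by $\Gamma_x$ and the ancestors of $x$, with these ancestors as its terminals. It is reduced, by the replacement rule. Lemma 8 gives
$$|\Gamma_x|=O(b^8)=D^{O(1)}.$$

*Step 3: the hierarchy survives.* For $x\in Q$, let $H_x$ be the union of the sets $\Gamma_z$ with $z\in Q\cap T[x]$. By the comparability just proved, all neighbors of $H_x$ in $H$ are proper ancestors of $x$. The same holds for $T[x]$ in $G$. Adding these ancestors to the third set of a demand shows that $H_x$ and $T[x]$ are equivalent, with terminals $Q\cap T[x]$. In particular, $H_x$ is connected.

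Let $(A',B')$ be a separation of $H_x$. There are at most $|A'\cap B'|$ disjoint paths from $A'\cap U$ to $B'\cap U$ in $H_x$. By equivalence the same holds in $T[x]$, where one-vertex paths are put into the third set of the demand. By Menger's theorem, $T[x]$ has a separation $(A,B)$ of order at most $|A'\cap B'|$ with $A\supseteq A'\cap U$ and $B\supseteq B'\cap U$. Therefore $H_x$ is $\alpha$-linked whenever $T[x]$ is.

Replacing each cluster $T[x]$ by $H_x$ thus gives a linked hierarchy of $H$, with the same values $g(u)$ for $u\in U$. Since $\mathrm{tw}(H)+1\le t$, the Tail Lemma applies to $H$.

(b) *In every VPT of $H$, the fraction of $U$ at depth at most $d=c_2D$ is negligible.*

*Step 4: from $U$ to all vertices.* Suppose that a VPT $T'$ of $H$ has at least half of its vertices at depth at most $d$. There are at least $|U|/2$ such vertices, so they meet at least $|U|D^{-O(1)}$ of the sets $\Gamma_x$. For each of these $x$, the top of $H_x$ in $T'$ has depth at most $d$.

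By the pigeonhole principle, $|U|D^{-O(1)}$ of these terminals agree both in their depth in $T$ and in the depth of this top in $T'$. Their sets $H_x$ are disjoint. So their tops are distinct, and they are the roots of disjoint subtrees of $T'$. Each of these subtrees contains a vertex of $U$.

Replace each such subtree by a VPT of the same vertex set, rooted at a vertex of $U$. The result is a VPT of $H$ with a $D^{-O(1)}$ fraction of $U$ at depth at most $d$, contradicting (b). Hence $\mathrm{avg}(H)\ge d/2$. ∎

Together with Lemma 1 and the trivial bound $\mu(G)\le \mathrm{td}(G)$, this gives the guarantee in Table 1.

**Corollary 10.** *Every graph of tree-depth $D\ge2$ has a minor $H$ with $\text{VPT-sum}(H)=\Omega(n(H)\cdot D/\log D)$.*

The additive term in Theorem 9 cannot be removed. In the following construction, grids take the place of the long paths of Theorem 3. A grid cannot be contracted to few vertices without becoming easy to cut.

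**Theorem 11.** *For infinitely many $k$ there is a graph $F$ with $\mu(F)=O(k)$, $\mathrm{tw}(F)=O(k)$ and $D=\mathrm{td}(F)=\Omega(k\log\log k)$. These graphs satisfy $\mu(F)=O(D/\log\log D)$.*

*Proof.* Fix $L\ge1$. Let $s_i=2^{16^{L+i}}$ for $0\le i\le L$, and let $k=s_L$. Then $s_{i+1}=s_i^{16}$, $s_0\ge\log k$ and $\log\log k=8L$.

Let $F_L$ be a single vertex. For $i<L$, write $s=s_i$, $a=k/s$ and $\lambda=k/s^4$, and construct $F_i$ as follows.

- Take $s$ disjoint $a\times a$ grids, and cut each bottom row into $s$ equal intervals. For $p\ne q$, join interval $q$ of grid $p$ to interval $p$ of grid $q$ by an order-preserving matching. This graph is the *frame*.
- Cut the top rows into a total of $s^4$ intervals of $\lambda$ vertices, called *ports*. For each port, take a new copy of $F_{i+1}$ and join it completely to the port.

The frame has $k^2/s$ vertices, so $n(F_i)\le2k^2/s_i$ by induction. We take $F=F_0$.

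*The tree-depth.* Let $X\subseteq V(F_i)$ have size at most $k/16$. Call a column *clean* if it avoids $X$. Call a grid *good* if it contains fewer than $a$ vertices of $X$. At most $s/16$ grids are not good, and the clean columns of a good grid are connected by a row avoiding $X$.

Call a pair of grids *broken* if no edge of their matching joins two clean columns. Each broken pair requires $a/s$ vertices of $X$ in the columns of its own two intervals. So at most $s^2/16$ pairs are broken, and some good grid lies in at most $s/4$ of them.

Consequently, one component $\beta(X)$ of $F_i-X$ contains all clean columns of at least $11s/16$ grids. It contains more than half of all $k$ columns, so it is unique and can be chased. It also meets more than half of the ports. Hence it contains all but at most $k/32$ vertices of some copy of $F_{i+1}$.

Let $X$ consist of the first $k/16$ vertices of the chase in a VPT of minimum height. We obtain
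$$\mathrm{td}(F_i)\ge k/16+\mathrm{td}(F_{i+1})-k/32 .$$
Thus $\mathrm{td}(F)\ge kL/32$.

*The minors.* Let $H$ be a minor of $F_i$, given by branch sets. Call a vertex of $H$ *outer* if its branch set meets the frame, and let $m$ be the number of outer vertices. The other vertices form minors of the copies of $F_{i+1}$.

Let $J$ be the graph induced by the outer vertices, with a clique added, for each port, on the vertices whose branch sets meet that port. The neighbors of the minor inside a copy lie in the clique of its port. We can therefore hang optimal VPTs of these minors below a VPT of $J$ of minimum height. This gives
$$\mathrm{avg}(H)\le\mathrm{td}(J)+\frac{n(H)-m}{n(H)}\,\mu(F_{i+1}).\tag{6}$$

*Case 1: $m>\lambda^2$.* Here $n(H)-m\le s^4\cdot2k^2/s^{16}\le m$. Delete from $J$ the at most $2k$ vertices whose branch sets meet a top or bottom row. What remains is a minor of the disjoint grids, so $\mathrm{td}(J)=O(k)$. By (6), we have $\mathrm{avg}(H)\le O(k)+\mu(F_{i+1})/2$.

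*Case 2: $m\le\lambda^2$.* We show that $\mathrm{td}(J)=O(k/s)$. Add to the frame a *hub* for each port, adjacent to all vertices of the port, and one further vertex adjacent to all hubs. Draw each grid with its hubs in a disc, and the further vertex in another disc. The remaining edges can be drawn on $\binom s2+s$ bands between the discs. So this graph has Euler genus $O(s^2)$.

Intersect each outer branch set with the frame, and call the resulting components *fragments*. If a branch set has several fragments, then each of them meets a port. Hence there are at most $m+k$ fragments. Contract them and delete the other vertices of the frame. The resulting graph $J^+$ has $O(\lambda^2)$ vertices and Euler genus $O(s^2)$.

We use the following theorem of Dujmović, Morin and Wood [8]. A graph of Euler genus $\gamma$ has a partition into layers, with edges only inside a layer or between consecutive layers, and a tree decomposition in which every bag has at most $2\gamma+3$ vertices in each layer.

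In $J^+$ the hubs have a common neighbor, so they occupy at most three layers. Some residue class of layers modulo $\lambda$ therefore contains no hub and only $O(\lambda)$ vertices. After deleting it, each component lies within $\lambda$ consecutive layers. Restrict the decomposition to each component, join the resulting trees, and add the deleted vertices to all bags. We obtain a tree decomposition of $J^+$ in which every bag has $O(s^2\lambda)$ vertices, of which $O(s^2)$ are hubs.

In every bag, replace each fragment by its outer vertex and each hub by the clique of its port, and drop the further vertex. The fragments of one branch set, together with the hubs of the ports it meets, are connected in $J^+$. Every edge of $J$ comes from an edge between fragments or lies in a port clique. So the result is a tree decomposition of $J$, of width $O(s^2\lambda)=O(k/s^2)$. Since $s\ge\log k$, it follows that $\mathrm{td}(J)=O(k/s)$.

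The two cases show that, for an absolute constant $C\ge 1$,
$$\mu(F_i)\le\max\{Ck+\mu(F_{i+1})/2,\ \ Ck/s_i+\mu(F_{i+1})\}.$$
By induction, $\mu(F_i)\le Ck(2+\sum_{j\ge i}1/s_j)\le3Ck$. Lemma 1 bounds the treewidth. Finally, $D\le n(F)\le k^2$ gives $\log\log D=O(L)$, and hence $k=O(D/\log\log D)$. ∎

## 6 Conclusion

The two maximum-depth parameters are bounded by the squares of the corresponding average depths over subgraphs, and by no smaller power. For vertex partition trees, passing to minors lowers the exponent from 2 to 1, although the ratio remains unbounded.

These results can also be stated in terms of completions, since $\text{VPT-sum}(H)-n(H)$ is the least number of edges in a trivially perfect supergraph of $H$ [10]. Let $h\ge2$, and suppose that every minor $H$ of $G$ has such a supergraph with at most $h\cdot n(H)$ edges. Then $G$ has one with clique number $O(h\log h)$. If the assumption is made only for subgraphs, the right bound is $\Theta(h^2)$.

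Two questions remain. The first is the exact additive term in Theorem 9, which lies between $t\log\log t$ and $t\log t$. The second concerns Dasgupta's objective. Contracting edges can increase the edge ranking number, so immersions are the natural containment relation for it. Does Corollary 10 hold for EPT-max, EPT-sum and immersions?
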